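# THE DECISION RULE OF A DEEP RANDOM AND/OR NET ON NOISY PATTERNS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A layered net with random connections can be used for recognition without training any connection. One records how often each output neuron fires under each category, and applies Bayes' formula as though the outputs were independent. Horibe [8] proposed this for a net of AND-neurons and OR-neurons. He supported it by two properties: distinct patterns very probably give distinct outputs, and any fixed number of outputs become independent as layers are added. The decision, however, multiplies the probabilities of *all* the outputs, and neither property tells what this product does. We ask which classifier it is.

The single neuron of such a net has since been studied as a random formula by Fournier, Gardy and Genitrini [6]; see also [12], [13]. As the depth $L$ increases it tends in law to a threshold function, in the critical case at a rate of order $1/L$. On patterns with equally many stimulated points this limit is a constant, so it does not determine the decision. Scaling limits of related real-valued recursions are found in [2], [4], [11]. They concern the law of one value, whereas we must compare the responses of the same formula to several inputs, to order $1/L^2$.

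The closest result in spirit is that of Radhakrishnan, Belkin and Uhler [14], who identify the classifiers given by infinitely wide and deep networks trained by gradient descent. There the classifier is a kernel method at every depth, and its kernel is obtained by iterating a scalar map. Horibe's rule is not given by a kernel, since it takes the logarithm of each firing probability.

We show that it becomes a kernel method in the limit. Suppose that all patterns have the same stimulating area, that a positive fraction of the input points are noisy, and that the rest are constant (Section 4). Let first the numbers of input points and of neurons per layer tend to infinity, and then $L$. The log-likelihood ratios per output neuron, multiplied by $L^2$, then approach differences of mean *potentials*. The potential is an explicit function of the Hamming distance, and neither it nor the factor of proportionality depends on the categories.

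Two consequences follow, in the same order of limits. The net recognizes, with vanishing error, noisy block pictures given only up to a group of displacements. On the other hand there are two categories with disjoint supports on which its error probability is as near 1 as we please.

## 2. Decision rule and motivation.

A *pattern* is a vector $f\in\{0,1\}^I$, where $I=\{1,\dots,n\}$. Its *stimulating area* is $n^{-1}\sum f_i$. The *categories* are probability distributions $P^{(1)},\dots,P^{(K)}$ on patterns. They depend on $n$, while $K$ and the a priori probabilities $\pi_k>0$ are fixed.

Let $x_1(f),\dots,x_N(f)$ be the outputs of the net, and suppose their individual firing probabilities are known exactly. The rule of [8, Section 2], now called the naive Bayes rule, chooses a category maximizing

$$S_k(f)=\frac1N\Big[\log\pi_k+\sum_{l=1}^N\log P^{(k)}\{f':x_l(f')=x_l(f)\}\Big].\tag{1}$$

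In the method of potentials [1], by contrast, each pattern $f'$ produces a potential $\Psi(f,f')$ at $f$. The variant which concerns us maximizes

$$V_k(f)=\sum_{f'}P^{(k)}(f')\Psi(f,f')-\frac12\sum_{f',f''}P^{(k)}(f')P^{(k)}(f'')\Psi(f',f'').\tag{2}$$

When $\Psi$ is an inner product of feature vectors, this selects the category with the nearest mean feature vector [16, Section 1.2]. Our potential will be built from

$$\psi(d)=\lim_{L\to\infty}\Big(\frac1{d_L}-L-\log L\Big),\qquad d_0=d\in(0,1),\quad d_{L+1}=d_L-d_L^2.\tag{3}$$

The connection between (1) and (2) is roughly as follows. Apart from a term independent of $k$, $-S_k$ is a mean of divergences

$$D(p\|Q)=p\log\frac pQ+(1-p)\log\frac{1-p}{1-Q}$$

between two firing probabilities. For $Q$ near $p$ this is about $(Q-p)^2/(2p(1-p))$, and the mean of the numerator depends only on distances between pairs. Two things therefore have to be proved.

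(a) The denominator contributes only a universal factor.

(b) The neurons with $p$ very near 0 or 1 are negligible, although they are the great majority and the quadratic approximation may fail for them.

These are the subjects of Sections 6 and 7.

## 3. The random net and the random formula.

The net has layers $\mathcal L_0=I,\mathcal L_1,\dots,\mathcal L_L$. For $r\ge1$, the layer $\mathcal L_r$ has $N_r/2$ AND-neurons and $N_r/2$ OR-neurons, and $N=N_L$. Every neuron has two input lines, attached independently and uniformly to the preceding layer. We assume only that $N_r\to\infty$ as $n\to\infty$, for each $r$. The sizes chosen in [8] have this property.

The *random formula* $T$ of depth $L$ is the complete binary tree whose gates are independently AND or OR with probability $1/2$, and whose $\nu=2^L$ leaves carry independent uniform labels $i_1,\dots,i_\nu\in I$. We write $T(f)$ for its output and $\mathcal E$ for expectation over $T$.

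For $\theta:I\to[0,1]$, let $p_L(\theta)$ be the probability that $T$ emits 1 when its leaves receive independent signals with means $\theta(i_1),\dots,\theta(i_\nu)$. If $p$ and $q$ are independent copies of the random function $p_L$, then $p_{L+1}$ is distributed, jointly in $\theta$, as

$$pq\quad\text{or}\quad p+q-pq,\qquad\text{each with probability }1/2.\tag{4}$$

In particular $\mathcal E p_L(\theta)$ is the mean of $\theta$. By exchanging AND and OR, the family $p_L(1-\theta)$ has the same law as the family $1-p_L(\theta)$. We call this *duality*.

## 4. An assumption on the categories.

We assume the following, with $\varepsilon>0$ independent of $n$.

**(A1)** All patterns having positive probability in some category have the same stimulating area $\rho=\rho(n)$.

**(A2)** These patterns agree outside a set $I_*$ of at least $\varepsilon n$ points.

**(A3)** For each fixed $t$ and all large $n$, in every category and for every $i\in I_*$, the conditional probability of $f_i=1$, given the values of any $t$ or fewer other components, lies in $[2\varepsilon,1-2\varepsilon]$.

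The first two conditions correspond to the pattern space of [8, Section 4], except that we impose (A1) directly and use no regulating points. The third is an additional assumption of noise, which keeps the logarithms in (1) finite. It permits strong dependence among the components, and it is preserved under mixtures.

A *profile* is a function $\theta:I\to[0,1]$ of mean $\rho$ which has values in $[\varepsilon,1-\varepsilon]$ on $I_*$ and agrees with the patterns elsewhere. For patterns or profiles put

$$d(\theta,\theta')=\frac1n\sum_i\theta(i)(1-\theta'(i)).$$

This is symmetric, because the means are equal. For patterns it is half the normalized Hamming distance. For profiles it lies in $[\varepsilon^3,1/2]$. The potential in (2) will be

$$\Psi(f,f')=\psi\big(\max\{d(f,f'),\varepsilon^3\}\big).\tag{5}$$

In Sections 5–7, $O$ and $o$ refer to $L\to\infty$. They may depend on $\varepsilon$ and on the test functions and auxiliary constants in use. They are *uniform* in $n,\rho,I_*$, the profiles, and the weights of any mixture.

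We shall repeatedly use Chung's lemma [5]: if $a>c\ge0$, $b\ge0$, $u_L\ge 0$, and

$$u_{L+1}\le(1-a/L)u_L+bL^{-c-1}\quad(L\ge L_1),\qquad\text{then}\qquad L^cu_L\le\frac b{a-c}+o(1).\tag{6}$$

Indeed $v_L=u_L-bL^{-c}/(a-c)$ satisfies $v_{L+1}\le(1-a/L)v_L$. This also shows that (6) is uniform for fixed $a,c,L_1$ and bounded $b,u_{L_1}$.

## 5. Changes of the distance.

For two profiles put $\sigma_L=\mathcal E[p_L(\theta)p_L(\theta')]$. From (4) we obtain $\sigma_{L+1}=\sigma_L+(\rho-\sigma_L)^2$, which is the recursion of [8, Section 7]. Thus $\rho-\sigma_L$ is the sequence $d_L$ of (3), started from $d(\theta,\theta')$.

The next lemma is of a classical kind [3, Chapter 8]. Its coefficients $c_j$ form the stationary measure of a critical branching process [7, Chapter I]. For branching processes in the study of deep kernels, see [9].

**LEMMA 1.** *The limit (3) exists, and*

$$d_L=\frac1L-\frac{\log L+\psi(d)}{L^2}+o(L^{-2}),\tag{7}$$

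*both uniformly on compact subsets of $(0,1)$. For $|s|<1$,*

$$U(s):=\psi\Big(\frac{1-s}4\Big)-\psi\Big(\frac14\Big)=\sum_{j\ge1}c_js^j,\qquad\text{with every }c_j>0.$$

*Proof.* We have $1/d_{L+1}-1/d_L=1/(1-d_L)$. This gives successively $d_L\le1/L$, $1/d_L=L+O(\log L)$, and $d_L=1/L+O(L^{-2}\log L)$. The increments of the sequence in (3) are therefore $O(L^{-2}\log L)$, which proves the first assertion. It also follows that $\psi$ is continuous and $\psi(d-d^2)=\psi(d)+1$.

In the variable $s=1-4d$ the iterated map is $F(s)=(1+s)^2/4$. By (7), $U$ is the limit on $(-1,1)$ of $L^2(F^{\circ L}(s)-F^{\circ L}(0))/4$. These polynomials have nonnegative coefficients, so they are locally bounded in the unit disc. By Vitali's theorem $U$ is a power series with $c_j\ge0$.

The identity $U(F(s))=U(s)+1$ and $F(1)=1$ show that $U$ is not a polynomial. Comparing coefficients then gives $c_j=\sum_i c_i\binom{2i}{j}4^{-i}>0$. ∎

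For a signed measure $\xi$ on finitely many profiles, write

$$[\xi]=\sum_{\theta,\theta'}\xi(\theta)\xi(\theta')\psi(d(\theta,\theta')).$$

The number $1-4d(\theta,\theta')$ is the normalized inner product of $2\theta-1$ and $2\theta'-1$, and these vectors have norm less than 1. Hence, if $\xi\ne0$ has total mass zero,

$$[\xi]=\sum_{j\ge1}c_j\Big\|\sum_\theta\xi(\theta)(2\theta-1)^{\otimes j}\Big\|^2>0.\tag{8}$$

The inequality is strict because a nonzero measure of finite support cannot annihilate all polynomials.

Until the end of Section 7, let $\theta$ be a profile, and let $w$ be a probability distribution with weights $w_\beta$ on finitely many profiles $\theta_\beta$. With $1_\theta$ denoting unit mass at $\theta$, put

$$p=p_L(\theta),\quad p_\beta=p_L(\theta_\beta),\quad \Delta_\beta=p_\beta-p,\quad Q=\sum_\beta w_\beta p_\beta,$$

$$R=[w-1_\theta],\qquad R_\beta=[1_{\theta_\beta}-1_\theta].$$

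The numbers $R,R_\beta$ are uniformly bounded. Expanding the squares and using (7), we obtain

$$L^2\mathcal E(Q-p)^2=R+o(1),\qquad L^2\mathcal E\Delta_\beta^2=R_\beta+o(1).\tag{9}$$

Independent copies of $p,p_\beta,\Delta_\beta$, taken from a second formula, are denoted by $q,q_\beta,\Delta'_\beta$.

## 6. Changes of the firing probability.

Here $d_L=\mathcal E[p(1-p)]\sim1/L$, so most neurons are nearly constant. We first show that the others have a universal law. A triangular system of quadratic equations like the one below occurs for the min-plus tree in [2].

**LEMMA 2.** *There is a universal probability measure $\mu$ on the open interval $(0,1)$, symmetric about $1/2$, such that for every polynomial $g$*

$$\mathcal E[p(1-p)g(p)]=d_L\int g\,d\mu+O(L^{-2}).\tag{10}$$

*The measure $\Lambda(dp)=\mu(dp)/(p(1-p))$ gives infinite mass to $(0,1/2)$.*

*Proof.* For a polynomial $\phi$ vanishing at 0 and 1 put

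$$B\phi(p,q)=\tfrac12\{\phi(pq)+\phi(p+q-pq)-\phi(p)-\phi(q)\}.$$

By (4), adding a layer changes $\mathcal E\phi(p)$ by $\mathcal EB\phi(p,q)$. The polynomial $B\phi$ is symmetric and vanishes on the boundary of the unit square. For $\phi_j(p)=p-p^j$, $j\ge2$, we may thus write

$$B\phi_j(p,q)=\sum_{a,b=2}^j c^j_{ab}\phi_a(p)\phi_b(q),\qquad c^j_{ab}=c^j_{ba}.$$

Put $B_j(z)=\sum c^j_{ab}z_az_b$ and $z_j=z_j(L)=\mathcal E\phi_j(p)/d_L\in[0,j]$. The coefficient of $p^j$ in $B\phi_j$ is $\frac12(1-q^j-(1-q)^j)$. Therefore

$$\partial_jB_j(z)=-\frac{\mathcal E[1-p^j-(1-p)^j]}{d_L}\le-3\qquad(j\ge3).\tag{11}$$

Let $y_j=z_j+B_j(z)$ and $\kappa=d_L/(1-d_L)\sim1/L$. Then

$$z_j(L+1)=z_j+\kappa y_j,\qquad y_j(L+1)=y_j+\kappa\Big(y_j+\sum_{i\le j}\partial_iB_j(z)y_i\Big)+\kappa^2B_j(y).$$

We have $z_2=1$ and $y_2=0$. If $y_i=O(1/L)$ for $i<j$, then (11) gives, for large $L$,

$$|y_j(L+1)|\le\Big(1-\frac3{2L}\Big)|y_j|+O(L^{-2}),$$

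so $y_j=O(1/L)$ by (6). Consequently $z_j=\zeta_j+O(1/L)$, where

$$\zeta_j+B_j(\zeta)=0\quad(j\ge2),\qquad 1+\partial_jB_j(\zeta)<0\quad(j\ge3).\tag{12}$$

A polynomial of degree at most two has at most one zero at which its derivative is negative. Hence $\zeta_2=1$ and (12) determine all the $\zeta_j$, independently of the profile. For example, $\zeta_3=3/2$ and $\zeta_4=(1+\sqrt7)/2$.

The law of $p$, weighted by $p(1-p)/d_L$, is a probability measure, and we have shown that its moments converge. This proves (10) with a universal $\mu$ on $[0,1]$. Duality makes $\mu$ symmetric.

To exclude atoms at the ends, take $\phi(p)=\phi_j(1-p)$ and

$$W(p,q)=\phi(pq)-p\phi(q)-q\phi(p).$$

Direct substitution gives $2B\phi=W-\phi(p)\phi(q)$. By (12), linearity in $\phi$, and the symmetry of $\mu$,

$$\zeta_j^2-2\zeta_j=\iint\frac{W(p,q)}{p(1-p)q(1-q)}\,\mu(dp)\mu(dq),\tag{13}$$

where the quotient is a polynomial. Moreover

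$$\frac{W(p,q)}{pq}=\sum_{i=1}^{j-1}\{(1-pq)^i-(1-p)^i-(1-q)^i\}.$$

Each summand is at most $C(1-p)(1-q)$ for an absolute constant $C$. By symmetry there are three cases.

- If $p,q\le1/2$, the summand is at most 1.
- If $p\le1/2\le q$, it is at most $ip(1-q)(1-pq)^{i-1}\le2(1-q)$.
- If $p,q\ge1/2$, it vanishes on $p=1$ and on $q=1$, and its mixed derivative is bounded by $i^2(3/4)^{i-2}$.

Thus (13) gives $\zeta_j=O(\sqrt j)$. Since $\zeta_j\ge(j-1)\mu\{1\}$, we get $\mu\{1\}=\mu\{0\}=0$.

Finally suppose that $\Lambda$ is finite, and let $j\to\infty$ in (13). On the open interval and square, $\phi\to1-p$ and $W\to(1-p)(1-q)$ boundedly. With $a=\int(1-p)\,d\Lambda>0$ we obtain $a^2-2a=a^2$, a contradiction. By symmetry the mass of $(0,1/2)$ is infinite. ∎

By polynomial approximation, for every continuous $g$ on $[0,1]$,

$$L\,\mathcal E[p(1-p)g(p)]=\int g\,d\mu+o(1).\tag{14}$$

We shall also need that, for any fixed polynomial $\Phi$,

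$$\mathcal E\Phi(p,p_1,p_2)=\mathcal E\Phi(p,p,p)+O(L^{-2}).\tag{15}$$

By Taylor's formula and (9), it suffices to show that $\mathcal E[G'(p)\Delta_1]=O(L^{-2})$ for a polynomial $G$. This expectation is $\mathcal EG(p_1)-\mathcal EG(p)+O(L^{-2})$. Write $G$ as an affine function plus a multiple of $p(1-p)$. The affine part cancels because the means are equal, and the rest contributes $O(L^{-2})$ by (10) and (7).

We can now settle (a).

**LEMMA 3.** *We have $\mathcal E(Q-p)^4=O(L^{-3})$. There is a universal probability measure $\Gamma$ on $[0,1]$ such that, for every continuous $g$,*

$$L^2\mathcal E[(Q-p)^2g(p)]=R\int g\,d\Gamma+o(1).$$

*Proof.* In passing through a gate, $\Delta_\beta$ becomes

$$q\Delta_\beta+p_\beta\Delta'_\beta\quad\text{(AND)},\qquad(1-q)\Delta_\beta+(1-p_\beta)\Delta'_\beta\quad\text{(OR)}.$$

Expand a product of such expressions, multiplied by a power of the new value of $p$. A term containing both a $\Delta$ and a $\Delta'$ has expectation $O(L^{-4})$. Indeed it splits into products of two expectations, each $O(L^{-2})$ by (15). For the same reason, in a term containing only factors $\Delta'$ we may replace each $p_\beta$ by $p$ at a cost $O(L^{-4})$. That term then has the same expectation as the one containing only factors $\Delta$.

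For $Z_L=\mathcal E\Delta_\beta^4$ this gives

$$Z_{L+1}=\mathcal E[q^4+(1-q)^4]\,Z_L+O(L^{-4}).$$

Since $q^4+(1-q)^4\le1-\frac72q(1-q)$, (6) yields $Z_L=O(L^{-3})$. The first assertion follows by convexity.

For $Y_j=\mathcal E[(Q-p)^2p^j]=\sum w_\beta w_{\beta'}\mathcal E[\Delta_\beta\Delta_{\beta'}p^j]$, the same expansion gives

$$\begin{aligned}Y_j(L+1)&=\mathcal E\big[(Q-p)^2\{q^2(pq)^j+(1-q)^2(q+(1-q)p)^j\}\big]+O(L^{-4})\\&=\mathcal E[q^{j+2}+(1-q)^{j+2}]\,Y_j+\sum_{i<j}\binom ji\mathcal E[q^{j-i}(1-q)^{i+2}]\,Y_i+O(L^{-4}).\end{aligned}$$

All the $Y_i$ are $O(L^{-2})$. By (14), therefore,

$$Y_j(L+1)=\Big(1-\frac{\lambda_j}L\Big)Y_j+\frac1L\sum_{i<j}b_{ji}Y_i+o(L^{-3}),$$

with universal $\lambda_j,b_{ji}$. By (11), $\lambda_j\ge3$ for $j\ge1$.

Define $m_0=1$ and $(\lambda_j-2)m_j=\sum_{i<j}b_{ji}m_i$. The errors $E_j=L^2Y_j-m_jR$ satisfy

$$E_j(L+1)=\Big(1-\frac{\lambda_j-2}L\Big)E_j+\frac1L\sum_{i<j}b_{ji}E_i+o(L^{-1}).$$

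Now $E_0=o(1)$ by (9). Induction and (6), with $c=0$ and arbitrarily small $b$, give $E_j=o(1)$.

Taking one example with $R>0$, which exists by (8), we see that the $m_j$ are limits of moments of positive measures on $[0,1]$. They are thus the moments of a probability measure $\Gamma$. Polynomial approximation and (9) complete the proof. ∎

By the Schwarz inequality, $\mathcal E|Q-p|^3$ and $\mathcal E|\Delta_\beta|^3$ are $o(L^{-2})$.

## 7. Changes of the divergence.

We turn to (b). A nearly silent neuron loses much of its divergence when it meets, in an OR gate, a neuron of moderate firing probability. Since $\Lambda$ is infinite, such meetings are more frequent than $M/L$ for any fixed $M$. We make this precise.

Put $h(a,b)=a\log(a/b)-a+b$ for $a,b>0$, and $h(0,0)=0$. Then

$$D(a\|b)=h(a,b)+h(1-a,1-b).$$

No other boundary values occur. If $p_L$ is 0 or 1 for one profile, the output is forced by the leaves outside $I_*$, and $p_L$ has the same value for every profile.

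The function $h$ is convex and homogeneous of degree one, hence subadditive. It vanishes on the diagonal, so adding $(c,c)$ with $c\ge0$ to its argument does not increase it. From $h(a,b)=\int_b^a(a-t)t^{-1}dt$ we have

$$\frac{(a-b)^2}{2\max(a,b)}\le h(a,b)\le\frac{(a-b)^2}{2\min(a,b)}.\tag{16}$$

**LEMMA 4.** *The universal constant $A=\int p^{-1}\,\Gamma(dp)$ is finite, and*

$$L^2\,\mathcal ED(p\|Q)=AR+o(1).$$

*Proof.* Complementing all profiles leaves $R$ unchanged. By duality it is enough to prove that $A<\infty$ and $L^2\mathcal Eh(p,Q)=AR/2+o(1)$.

*(i) Lower bound.* For $t>0$ let $h_t(a,b)=h(a+t,b+t)\le h(a,b)$. By (16),

$$h_t(a,b)=\frac{(a-b)^2}{2(a+t)}+O(|a-b|^3).\tag{17}$$

Lemma 3 therefore gives

$$L^2\mathcal Eh(p,Q)\ge\frac R2\int\frac{\Gamma(dp)}{p+t}+o(1).\tag{18}$$

*(ii) The loss in one layer.* Consider two profiles. Write $\mathbf p=(p,p_1)$, $\mathbf q=(q,q_1)$, $\Delta=\Delta_1$, $\Delta'=\Delta_1'$, and let $\bar p,\bar q$ be the averages of the coordinates of $\mathbf p,\mathbf q$. Put

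$$H_L=\mathcal Eh(\mathbf p)=\mathcal E[p\log(p/p_1)].$$

After an AND gate the mean of $h$ is exactly $2\rho H_L$. After an OR gate the pair of firing probabilities is

$$\mathbf r=(1-\bar q)\mathbf p+(1-\bar p)\mathbf q+(c,c),\qquad c=\tfrac12(pq_1+p_1q).\tag{19}$$

By subadditivity the *loss*

$$\ell=(1-\bar q)h(\mathbf p)+(1-\bar p)h(\mathbf q)-h(\mathbf r)$$

is nonnegative, and $\mathcal Eh(\mathbf r)=2(1-\rho)H_L-\mathcal E\ell$. Hence

$$H_{L+1}=H_L-\tfrac12\mathcal E\ell,\qquad H_L\le H_0\le\log(1/\varepsilon).\tag{20}$$

*(iii) The loss near zero.* Fix $M>2$. By Lemma 2 choose $\delta>0$ with $\Lambda((2\delta,\frac12-\delta))>8M$. By (14) and Lemma 3, the event

$$\mathcal A=\{\mathbf q\in[\delta,\tfrac12]^2\}$$

has probability at least $8M/L$ for large $L$. Its probability is also $O(1/L)$. Let $\mathcal B=\{\min(p,p_1)\le\eta\}$, where $\eta\le1/4$ will be chosen below.

On $\mathcal A\cap\mathcal B$ the vector $\mathbf u=(1-\bar p)\mathbf q$ lies in $[\delta/4,1/2]^2$, and its coordinates differ by at most $|\Delta'|$. Removing a nonnegative diagonal vector from (19), we get $h(\mathbf r)\le h(\mathbf u+\mathbf e)$, where $\mathbf e$ has nonnegative coordinates and length at most $|\Delta|$.

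On $[\delta/4,2]^2$ the second derivatives of $h$ are bounded, and its gradient vanishes on the diagonal. So, with $C=C(\delta)$,

$$h(\mathbf r)\le h(\mathbf u)+C(|\Delta\Delta'|+\Delta^2),\qquad\text{whence}\qquad\ell\ge\tfrac12h(\mathbf p)-C(|\Delta\Delta'|+\Delta^2).$$

Let $\hat p=\max(p,p_1)$, so that $\Delta^2\le2\hat p\,h(\mathbf p)$ by (16). If also $|\Delta|\le\eta$, then $\hat p\le2\eta$. For $\eta\le1/(32C)$ we then have

$$C\Delta^2\le\tfrac18h(\mathbf p),\qquad C|\Delta\Delta'|\le\tfrac18h(\mathbf p)+4C^2\hat p\,\Delta'^2.$$

Thus everywhere on $\mathcal A\cap\mathcal B$,

$$\ell\ge\tfrac14h(\mathbf p)-4C^2\hat p\,1_{\{\hat p\le2\eta\}}\Delta'^2-2C\,1_{\{|\Delta|>\eta\}}.$$

Integrate over $\mathcal A\cap\mathcal B$, using the independence of $\mathbf p$ and $\mathbf q$. The last term contributes $O(L^{-1})\,O(L^{-3})$ by Lemma 3. For the middle term, $\mathcal E\Delta'^2=O(L^{-2})$, while (14) gives

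$$L\,\mathcal E[\hat p;\ \hat p\le2\eta]\le4\mu([0,3\eta])+o(1).$$

Since $\mu$ has no atom at 0, we can fix $\eta=\eta(M,\varepsilon)$ so small that these two terms together cost at most $2L^{-3}$ for large $L$. As $\ell\ge0$ elsewhere, (20) yields

$$H_{L+1}\le H_L-\frac ML\,\mathcal E[h(\mathbf p);\mathcal B]+L^{-3}.\tag{21}$$

*(iv) Upper bound for two profiles.* Outside $\mathcal B$, (16) gives

$$h(\mathbf p)\le\frac{\Delta^2}{2\max(p,\eta)}+\frac{|\Delta|^3}{2\eta^2}.$$

Put $A_\eta=\int\Gamma(dp)/\max(p,\eta)$. By Lemma 3, the part of $H_L$ coming from outside $\mathcal B$ is at most $(A_\eta R_1/2+o(1))L^{-2}$. Hence, for large $L$, (21) implies

$$H_{L+1}\le(1-M/L)H_L+(MA_\eta R_1/2+2)L^{-3}.$$

By (6),

$$L^2H_L\le\frac{MA_\eta R_1/2+2}{M-2}+o(1).\tag{22}$$

Take $M=3$ and one pair with $R_1>0$. Comparing (22) with (18) and letting $t\to0$, we find $A<\infty$. Now use $A_\eta\le A$ and take $M$ arbitrarily large. Uniformly over all pairs,

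$$L^2H_L\le AR_1/2+o(1).\tag{23}$$

*(v) Upper bound for a mixture.* When $p>0$, put $J_t=\log(Q+t)-\sum w_\beta\log(p_\beta+t)$. By convexity of $1/x$ this is nonincreasing in $t\ge0$. Also

$$\sum w_\beta h_t(p,p_\beta)-h_t(p,Q)=(p+t)J_t.$$

From $J_0\ge J_t$ it follows that

$$h(p,Q)\le\sum w_\beta h(p,p_\beta)-\frac p{p+t}\Big\{\sum w_\beta h_t(p,p_\beta)-h_t(p,Q)\Big\},$$

which holds trivially for $p=0$ as well. Put $\bar R=\sum w_\beta R_\beta$. By (23), (17) and Lemma 3,

$$L^2\mathcal Eh(p,Q)\le\frac{A\bar R}2-\frac{\bar R-R}2\int\frac{p}{(p+t)^2}\,\Gamma(dp)+o(1).$$

As $t\to0$, the integrals here and in (18) tend to $A$. Since $R$ and $\bar R$ are uniformly bounded, the lemma follows. ∎

## 8. Conditional independence.

We now pass from the actual net and categories to formulas and profiles. In this section $L$ is fixed and $n\to\infty$. The pattern $f$ is drawn from any one of the categories, independently of the net. We write $X\simeq Y$ when $X-Y\to0$ in probability.

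By (A2) and (A3), each term of the sum over $l$ in (1) lies in $[\nu\log\varepsilon,0]$ for large $n$, because it involves at most $\nu=2^L$ input points. Choose two output neurons independently and uniformly, and trace their input lines backwards. Unless some neuron is met twice, this produces two independent copies of $T$. The exceptional probability is $O(\sum_{r\le L}1/N_r)=o(1)$. Computing the first two moments of $S_k(f)$ over the net, uniformly in $f$, we obtain

$$S_k(f)\simeq\mathcal E\log P^{(k)}\{f':T(f')=T(f)\}.\tag{24}$$

Next we decompose each category into parts with nearly independent components. We use the device of conditioning on a few random coordinates, due to Montanari [10] and Raghavendra and Tan [15].

Choose $t_n\to\infty$ so slowly that $t_n=o(n)$ and (A3) holds with $t=t_n$. Fix a category $P$, and let $i_1,i_2,\dots$ be independent uniform points of $I$. Let $e_t$ be the conditional entropy of the component at $i_{t+1}$ given those at $i_1,\dots,i_t$, averaged over the points. Then $\log2\ge e_0\ge e_1\ge\dots\ge0$. So $e_t-e_{t+2\nu}=O(1/t_n)$ for some $t\le t_n$.

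Given the first $t$ components, the mean relative entropy of the joint law of the next $2\nu$ with respect to the product of their marginals is

$$\sum_{a=0}^{2\nu-1}(e_t-e_{t+a})=o(1).$$

Fix $i_1,\dots,i_t$ for which it does not exceed this mean. Conditioning on the values at these points gives a decomposition $P=\sum w_\beta P_\beta$.

The function $i\mapsto P_\beta\{f_i=1\}$ has mean $\rho$. On $I_*$ it lies in $[2\varepsilon,1-2\varepsilon]$, except at the conditioning points. Replace those exceptional values by $1/2$, and restore the mean by adding on $I_*$ a constant of size $O(t_n/n)$. For large $n$ the result is a profile $\theta_\beta$. Pinsker's inequality now gives:

**(P)** On average over $\beta$ and over $2\nu$ independent uniform points, the law under $P_\beta$ of the components at these points is within $o(1)$, in total variation, of the law of independent signals with means given by $\theta_\beta$.

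This implies a law of large numbers. Take a uniformly bounded function of $\nu$ points and their signals, which may also depend on $\beta$. Its average over the points, with the signals read from a pattern drawn from $P_\beta$, differs from its mean under independent signals by $o(1)$ in mean square, on average over $\beta$. Indeed the first two moments of that average involve at most $2\nu$ points.

Make this decomposition for every category. Let $w^{(k)}$ be the resulting distribution on profiles for category $k$, and let $\theta$ be the profile of the part containing $f$ in its own category. Put $p=p_L(\theta)$ and $Q_k=\sum_\beta w^{(k)}_\beta p_L(\theta_\beta)$.

By (P), $Q_k$ differs from $P^{(k)}\{f':T(f')=1\}$ by $o(1)$ in $\mathcal E$-mean. The leaf labels are distinct with probability $1-o(1)$. In that case either the output is forced by the points outside $I_*$, and both numbers equal $T(f)$, or both lie in $[\varepsilon^\nu,1-\varepsilon^\nu]$. Thus (24) and the law of large numbers give, with $0\log0=0$,

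$$\begin{aligned}S_k(f)&\simeq\mathcal E[T(f)\log Q_k+(1-T(f))\log(1-Q_k)]\\&\simeq\mathcal E[p\log Q_k+(1-p)\log(1-Q_k)].\end{aligned}$$

Finally, for two independently drawn patterns with profiles $\theta',\theta''$, two applications of the same law give $d(f',f'')\simeq d(\theta',\theta'')$. The potential (5) is a bounded, uniformly continuous function of the distance, so patterns may be replaced by their profiles in (2). We have proved

**LEMMA 5.** *Under (A1)–(A3), for fixed $L$ and $n\to\infty$,*

$$S_k(f)-S_{k'}(f)\simeq\mathcal ED(p\|Q_{k'})-\mathcal ED(p\|Q_k),$$

$$V_k(f)-V_{k'}(f)\simeq\tfrac12[w^{(k')}-1_\theta]-\tfrac12[w^{(k)}-1_\theta].$$

## 9. Conclusion.

The profiles in Lemma 5 depend on $n$ and $L$, but Lemma 4 is uniform over all profiles and mixtures. Combining the two lemmas, with $\gamma=2A$, we obtain our result.

**THEOREM.** *There is an absolute constant $0<\gamma<\infty$ with the following property. For every $\varepsilon,\eta>0$ there is $L_0=L_0(\varepsilon,\eta)$ such that, if the categories satisfy (A1)–(A3), the depth $L\ge L_0$ is fixed, and all the layer sizes tend to infinity with $n$, then*

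$$\lim_{n\to\infty}\operatorname{Prob}\Big\{\max_{k,k'}\big|L^2\big(S_k(f)-S_{k'}(f)\big)-\gamma\big(V_k(f)-V_{k'}(f)\big)\big|>\eta\Big\}=0.$$

*Here $f$ is drawn from any one of the categories independently of the net, and $V_k$ is defined by (2), (3) and (5). In particular, outside an event of vanishing probability, the net chooses the category with the greatest $V_k(f)$ whenever that value exceeds all the others by more than $\eta/\gamma$.*

For the applications, let a fraction $\tau$ of the input points be always stimulated and an equal fraction never, where $0\le\tau<1/2$ is rational. Divide the remaining points into a fixed number of equal blocks. A *picture* $\theta$ assigns to each block a rational intensity in $(0,1)$. Let $P_\theta$ be uniform on the patterns having exactly these intensities, with $n$ restricted to the values for which this makes sense.

Fixed mixtures of finitely many $P_\theta$ of the same mean intensity satisfy (A1)–(A3) for some $\varepsilon$. Different pictures give disjoint sets of patterns. For independent patterns from $P_\theta$ and $P_{\theta'}$, the distance tends in probability to $d(\theta,\theta')$. The limit of $V_k$ is therefore obtained by substituting pictures for patterns in (2).

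**COROLLARY 1.** *Let a group permute the blocks, and let the categories be the uniform mixtures over $K$ distinct orbits of pictures of the same mean intensity. For every sufficiently large fixed $L$, the error probability of the net tends to 0 as $n\to\infty$.*

*Proof.* Let $w^{(k)}$ be uniform on the $k$-th orbit. The limit of $V_k-V_{k'}$ is invariant under the group. On the $k$-th orbit it therefore equals its mean under $w^{(k)}$, which is $\frac12[w^{(k)}-w^{(k')}]$. For $k'\ne k$ this is positive by (8), and the Theorem applies. ∎

If the group is transitive, as for cyclic translations, each input point has the same firing probability in all categories. The rule (1) applied directly to the inputs is then useless, so here the net achieves what it was designed for.

**COROLLARY 2.** *For every $0<\alpha<1$ there are two equally probable categories with disjoint supports, satisfying (A1)–(A3), such that for every sufficiently large fixed $L$ the error probability of the net has lower limit at least $1-\alpha$ as $n\to\infty$.*

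*Proof.* Take two blocks, and let $P_t$ correspond to the intensities $(1+t)/2$ and $(1-t)/2$. Between the pictures $t$ and $t'$ we have $1-4d=2\tau+(1-2\tau)tt'$. For rational $0<t<1/2$ put

$$P^{(1)}=(1-\alpha)P_{-t}+\alpha P_{1/2},\qquad P^{(2)}=(1-\alpha)P_t+\alpha P_{-1/2}.$$

The double sums in (2) agree by symmetry. Let

$$\omega(x)=U(2\tau+(1-2\tau)x)-U(2\tau-(1-2\tau)x).$$

This function is odd, and $\omega'(0)>0$ by Lemma 1. At the picture $-t$ the limit of $V_1-V_2$ is

$$(1-\alpha)\,\omega(t^2)-\alpha\,\omega(t/2),$$

which is negative for small $t$. Fix such a $t$. By the Theorem, patterns from $P_{-t}$ are assigned to category 2 with probability tending to 1. By symmetry, those from $P_t$ are assigned to category 1. ∎

The Bayes rule makes no error in this example, and the layer sizes may be those of [8]. The pattern recognizability asserted there thus cannot be read as saying that the error is near the Bayes error for all sufficiently large $n$ and $L$.

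Our results let $n$ tend to infinity before $L$, and take the firing probabilities as known. We have not treated $L\to\infty$ with $n$ fixed, nor the estimation of these probabilities from a finite sample.

## REFERENCES

[1] AIZERMAN, M. A., E. M. BRAVERMAN, AND L. I. ROZONOER, Theoretical foundations of the potential function method in pattern recognition learning. Automation and Remote Control **25** (1964), 821–837.

[2] AUFFINGER, A., AND D. CABLE, Pemantle's min-plus binary tree. arXiv:1709.07849.

[3] DE BRUIJN, N. G., Asymptotic methods in analysis. North-Holland (1958).

[4] CHEN, X., T. DUQUESNE, AND Z. SHI, Hipster random walks, random series-parallel graphs and random homogeneous systems. arXiv:2511.16880.

[5] CHUNG, K. L., On a stochastic approximation method. Ann. Math. Statist. **25** (1954), 463–483.

[6] FOURNIER, H., D. GARDY, AND A. GENITRINI, Balanced And/Or trees and linear threshold functions. Proc. ANALCO (2009), 51–57.

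[7] HARRIS, T. E., The theory of branching processes. Springer (1963).

[8] HORIBE, Y., Pattern recognition by random net. Kōdai Math. Sem. Rep. **20** (1968), 355–373.

[9] LIANG, T., AND H. TRAN-BACH, Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767.

[10] MONTANARI, A., Estimating random variables from random sparse observations. European Trans. Telecomm. **19** (2008), 385–403.

[11] MORFE, P. S., Analysis of a class of recursive distributional equations including the resistance of the series-parallel graph. arXiv:2511.11036.

[12] MOZEIKA, A., B. LI, AND D. SAAD, Space of functions computed by deep-layered machines. Phys. Rev. Lett. **125** (2020), 168301.

[13] MOZEIKA, A., D. SAAD, AND J. RAYMOND, Noisy random Boolean formulae: a statistical physics perspective. Phys. Rev. E **82** (2010), 041112.

[14] RADHAKRISHNAN, A., M. BELKIN, AND C. UHLER, Wide and deep neural networks achieve optimality for classification. arXiv:2204.14126.

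[15] RAGHAVENDRA, P., AND N. TAN, Approximating CSPs with global cardinality constraints using SDP hierarchies. Proc. SODA (2012), 373–387.

[16] SCHÖLKOPF, B., AND A. J. SMOLA, Learning with kernels. M. I. T. Press (2002).
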